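# Distributed Bayesian Estimation in Networks with Cycles: Tracking the Posterior Marginals with Local Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sensor networks in which each agent's measurements depend on a few of the unknown variables. We show that agents handling only those variables can track the centralized Bayesian posterior in real time, regardless of cycles in the network. The result covers well-specified analytic likelihoods on a box, without identifiability, convexity or nonsingular Fisher information. Each agent stores a bounded number of objects in its own variables and sends one short message per neighbor and measurement. For almost every data stream, the joint law of the agents' outputs at time $t$ is within $O(t^{-1/2}\log^{3/2}t)$ of the posterior in total variation. No algorithm can improve the power of $t$. For Lipschitz priors, each agent can also form an explicit density whose total variation distance from its posterior marginal vanishes almost surely at a polynomial rate.

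## 1. Introduction

A network that localizes itself or maps its surroundings has many unknowns, but each node's measurements involve only a few. A fusion center would form the joint posterior and return to each node the marginal over its variables. This marginal is the natural benchmark for a distributed method. It uses every measurement in the network, and it reports ambiguity when the data admit several explanations. We ask whether nodes can meet this benchmark without handling any variables other than their own.

*Literature review:* Opinion pooling alternates Bayesian updates with averaging of beliefs [2], [3]. It satisfies a Bernstein–von Mises theorem in regular models [4], and efficient point estimators exist under global observability [5]. Decentralized Langevin and Hamiltonian samplers approximate the posterior of a fixed data set [6], [7]. In these methods every agent carries the whole parameter.

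Belief propagation is local and is exact on trees. With cycles it may diverge, and even in Gaussian models its variances are generally wrong [8]. Junction trees [9] and cutset conditioning [10] restore exactness by enlarging the sets of variables that agents handle. Our starting point is the work of Paritosh, Atanasov and Martínez [1], who keep these sets fixed and average marginal densities over shared variables. Their convergence theorems for this scheme assume a contraction conjecture. They also concern only the limit of the beliefs, and do not compare the beliefs with the posterior.

Following a general posterior is difficult even for a fusion center. The online samplers of [11], [12] require log-concavity. Costs polynomial in the inverse temperature, which here is $t$, are known for certain mixtures and multi-well potentials [13]–[15]. Hessian-based proposals have been analyzed for concentration near a point or a linear manifold [16]. The lack of guarantees for degenerate posteriors is discussed in [17]. The statistical theory of such posteriors is due to Watanabe [18], whose use of resolution of singularities we adopt. It was applied to swap rates in tempering in [19].

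*Statement of Contributions:* We give a new algorithm for the setting of [1], and we do not use the conjecture made there.

(i) We prove that a local algorithm tracks the centralized posterior in total variation at rate $t^{-1/2}\log^{3/2}t$ (Theorem 8). To our knowledge, this is the first result in which agents confined to their own variables track the true posterior marginals of general analytic models on graphs with cycles.

(ii) We show that this rate is optimal up to the logarithm (Proposition 9).

(iii) We construct explicit marginal densities with almost sure total variation guarantees (Theorem 11).

(iv) As the main tool, we sample these posteriors, including multimodal and singular ones, in $t^{1/2+o(1)}$ Metropolis steps (Theorem 6). This is much less than the time over which the posterior changes.

Section 2 states the problem and Section 3 describes the geometry of the posterior. Section 4 builds a centralized sampler, and Section 5 runs it on the network. Section 6 treats marginal densities and Section 7 gives two examples. Proofs are in the appendices.

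## 2. Problem Formulation: Tracking Posterior Marginals

Agents $1,\dots,n$ communicate over an undirected graph and estimate $x^\star\in X=[0,1]^d$. We write $x(l)$ for the $l$-th coordinate of $x$. Agent $i$ is concerned with a set $S_i$ of $d_i\ge1$ coordinates, and $x_i$ denotes the corresponding block of $x$.

**Assumption 1 (Independence).** The observations $z_{i,t}$ are independent across agents and times, with densities $q_i(\cdot\mid x_i^\star)$. Agent $i$ knows only its own model $q_i>0$.

**Assumption 2 (Connectivity).** The graph is connected. For each $l$, the agents with $l\in S_i$ induce a nonempty connected subgraph.

Both assumptions come from [1]. We fix rooted spanning trees of the graph and of these subgraphs. Let $D\ge1$ bound their depths. Each agent knows $d$, $D$ and its neighbors in the trees. Put
$$f_i(z,x_i)=\log\frac{q_i(z\mid x_i^\star)}{q_i(z\mid x_i)},\qquad K(x)=\sum_i\mathbb E f_i(z_{i,1},x_i).$$

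**Assumption 3 (Analytic likelihoods).** Each $f_i(z,\cdot)$ extends holomorphically to a fixed open convex complex neighborhood $U_i$ of $[0,1]^{S_i}$. The envelope $M_i(z)=\sup_{U_i}|f_i(z,\cdot)|$ satisfies $\mathbb E e^{2M_i}<\infty$. The data are informative, meaning $K\not\equiv0$.

This replaces the bounded log-likelihood assumption of [1]. It requires more smoothness but allows Gaussian noise.

**Assumption 4 (Prior).** The prior density is proportional to $p_0(x)=\prod_i p_{i,0}(x_i)$. Agent $i$ knows $p_{i,0}$, which is at most $1$ and bounded away from $0$.

Agent $i$ maintains $L_{i,t}(x_i)=\sum_{\tau\le t}\log q_i(z_{i,\tau}\mid x_i)$. The centralized posterior is
$$\pi_t=\frac{p_0\,e^{-E_t}}{Z_t},\qquad E_t(x)=\sum_i\big(\max L_{i,t}-L_{i,t}(x_i)\big)\ge0,$$
and $\pi_{i,t}$ is its marginal on $x_i$.

In round $t$, agent $i$ observes $z_{i,t}$, exchanges one message with each neighbor, and outputs a point $\hat x_{i,t}$. We call an algorithm *local* if the following hold with absolute constants.

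- Besides its model and tree neighbors, agent $i$ stores $O(1)$ functions of $x_i$, $O(1)$ scalars, and $O(1)$ vectors and matrices indexed by $S_i$.
- A message from $i$ to $j$ contains $O(1)$ scalars and $O(1)$ vectors indexed by $S_i\cap S_j$.

As in [1], real arithmetic and operations on an agent's own functions are exact.

**Problem 1.** Find a local randomized algorithm such that, almost surely, $\|\operatorname{Law}(\hat x_{i,t}\mid\text{data})-\pi_{i,t}\|_{TV}\to0$ for every $i$.

Constants $C,c>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on the model, the network and $x^\star$. The threshold in "for large $t$" may also depend on the data.

## 3. Analytic Likelihoods and Their Posteriors

The results of this section are proved in Appendix A.

### 3.1 Monomial charts

Define
$$r(x)=\big(e^{-f_i(\cdot,x_i)/2}-1\big)_{i}\in\bigoplus_i L^2\big(q_i(\cdot\mid x_i^\star)\big),\qquad R(x)=\|r(x)\|^2.$$
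Thus $R$ is a sum of squared Hellinger distances. Let $J(x)$ be the derivative of $r$, and let $I_i(x_i)$ be the Fisher information matrix of $q_i$. Differentiation gives
$$4\|J(x)v\|^2=\sum_i v_i^\top I_i(x_i)v_i.\tag{1}$$
Write $b_l(x)=x(l)(1-x(l))$, $u^k=\prod_j u_j^{k_j}$ and $\mathbb D=\{u\in\mathbb C^d:\max_j|u_j|\le3\}$. Parts (a)–(c) of the next lemma are a version of Watanabe's standard form [18].

**Lemma 1.** We have $R\le K\lesssim R$ on $X$. There are finitely many *charts* $g$, holomorphic near $\mathbb D$, such that $g((0,1]^d)\subset(0,1)^d$ and the sets $g([0,1]^d)$ cover $X$. Each chart has exponents $k,h\in\mathbb Z_{\ge0}^d$, and the following hold.

(a) The images of the measures $u^h\,du$ on $(0,1]^d$ sum to a measure that is within constant factors of Lebesgue measure on $X$.

(b) $R(g(u))\asymp u^{2k}$ on $[0,1]^d$.

(c) For almost every $z$, $f_i(z,g(u)_i)=u^ka_i(z,u)$, where $a_i(z,\cdot)$ is holomorphic and bounded by $M_i(z)$ on $\mathbb D$.

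(d) For $u\in(0,1]^d$ and $x=g(u)$, the vectors $\zeta_j=u_j\partial_jg(u)$ satisfy
$$|\zeta_j|\lesssim u_j,\qquad\|J(x)\zeta_j\|\lesssim\sqrt{R(x)},\qquad|\zeta_j(l)|\lesssim b_l(x).$$

Since $R(x^\star)=0$, some chart has $k\ne0$. Let $\lambda>0$ be the minimum of $(h_j+1)/(2k_j)$ over all charts and all $j$ with $k_j>0$. This number, the real log canonical threshold, is unknown to the agents. In the coordinates $s_j=-\log u_j$, the measure $(R+\theta)^{-\lambda}dx$ corresponds, up to constant factors, to the densities
$$\omega_\theta(s)=e^{-(h+\mathbf1)\cdot s}\,\big(e^{-2k\cdot s}+\theta\big)^{-\lambda},\qquad s\in[0,\infty)^d.$$

**Lemma 2.** For $0<\theta\le1/2$, each $\omega_\theta$ is nonincreasing in every coordinate. Moreover,
$$\int_X(R+\theta)^{-\lambda}\lesssim\log^d(1/\theta),\qquad\theta^\lambda\lesssim\operatorname{vol}\{R\le\theta\}\lesssim\theta^\lambda\log^d(1/\theta).$$

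### 3.2 Concentration and drift

Let $\ell_t=\log\log t$ and $\Gamma_t=\{R\le4(\lambda+4)t^{-1}\log t\}$.

**Proposition 3.** Almost surely, the following hold for large $t$.

(a) $\tfrac12tR-C\ell_t\le E_t\le C(tR+\ell_t)$ on $X$, and $Z_t\ge t^{-\lambda-1}$.

(b) $\pi_\tau(\Gamma_t)\ge1-t^{-2}$ for $t/2\le\tau\le t$.

(c) Let $t/2\le T\le\tau\le t$ and $\delta=C(\log t)^{3/2}\sqrt{(\tau-T)/t}$. The density ratio of $\pi_\tau(\cdot\mid\Gamma_t)$ to $\pi_T(\cdot\mid\Gamma_t)$ lies in $[e^{-\delta},e^\delta]$. Consequently $\|\pi_\tau-\pi_T\|_{TV}\le\delta+2t^{-2}$.

## 4. Centralized Sampling

### 4.1 The sampling algorithm

Freeze the data at a time $T\ge2$ and put $\hat\varepsilon(x)=(1+E_T(x))/T$. We first sample the flattened density $\mu\propto\hat\varepsilon^{-\hat\lambda}$, where $\hat\lambda$ estimates $\lambda$, and then correct by rejection. Local proposals have precision matrix $G=\sum_iG_i$, where
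$$G_i(x)=\frac{I_i(x_i)}{\hat\varepsilon(x)}+\operatorname{diag}_{l\in S_i}\Big(\frac1{\sqrt{\hat\varepsilon(x)}}+\frac1{b_l(x)^2}\Big)\tag{2}$$
is extended by zeros outside $S_i$.

**Algorithm 1 (one trial).** Let $N=\lceil\sqrt T\rceil$.

1. Draw $N$ uniform points of $X$, and let $N_0$ count those with $\hat\varepsilon\le e^{-\sqrt{\log T}}$. Set $\hat\lambda=(\log T)^{-1/2}\log\frac{N+1}{N_0+1}$.
2. Start at a new uniform point and take $N$ steps of the following kernel $P$.
   - With probability $1/2$, stay at the current point $x$.
   - With probability $1/4$, draw a uniform $y$ and move there with probability $\min\{1,\mu(y)/\mu(x)\}$.
   - With probability $1/4$, draw $v\sim\mathcal N(0,G(x)^{-1})$ and put $y=x+v$. If $y\notin(0,1)^d$, stay. Otherwise draw $w\sim\mathcal N(0,G(y)^{-1})$, put $\Delta=G(y)-G(x)$, and move to $y$ with probability
   $$\min\Big\{1,\frac{\mu(y)}{\mu(x)}\exp\big(\tfrac12w^\top\Delta w-\tfrac12v^\top\Delta v\big)\Big\}.$$
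3. Accept the final point $x$ with probability
$$\alpha(x)=p_0(x)\,e^{-E_T(x)}\Big(\frac{1+E_T(x)}{1+\hat\lambda}\Big)^{\hat\lambda}.$$

We have $\alpha\le1$ because $(1+E)/(1+\hat\lambda)\le e^{E/(1+\hat\lambda)}$ for $E\ge0$.

The flattened target resembles the ensemble of [20]. The three terms of (2) follow Fisher preconditioning [21], Levenberg–Marquardt damping by the residual norm [22], and the Dikin walk [11]. The auxiliary vector $w$ cancels determinants, as in the exchange algorithm [23].

### 4.2 Mixing analysis

Our **analysis strategy** is a canonical path argument in the spirit of [24]. By Lemma 2, mass can be moved toward the corner $s=0$ of each chart without meeting a bottleneck. Near that corner, uniform proposals connect all the charts. The metric (2) makes these paths shorter than $T^{1/4}$ steps. The proofs are in Appendix B.

Fix data for which Proposition 3 holds, and let $T$ be large. Call $\hat\lambda$ *good* if $|\hat\lambda-\lambda|\le(\log T)^{-1/3}$. We write $A\preceq B$ if $A\le T^{o(1)}B$, uniformly over points, test functions and good $\hat\lambda$. Put $\varepsilon=R+1/T$ and
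$$|v|_x^2=\frac{\|J(x)v\|^2}{\varepsilon(x)}+\frac{|v|^2}{\sqrt{\varepsilon(x)}}+\sum_l\frac{v(l)^2}{b_l(x)^2}.$$
For bounded measurable $\varphi$, define
$$Q_\varphi(x)=\int(\varphi(y)-\varphi(x))^2P(x,dy),\qquad\mathcal E(\varphi)=\tfrac12\int Q_\varphi\,d\mu.$$

**Lemma 4.** The kernel $P$ is $\mu$-reversible and has spectrum in $[0,1]$. There is a constant $\rho_0>0$ with the following property. If $\hat\lambda$ is good and $x,x'$ are joined in $(0,1)^d$ by a curve $\gamma$ with $\int|\gamma'|_\gamma\le\rho_0$, then
$$|\varphi(x)-\varphi(x')|\preceq\sqrt{Q_\varphi(x)}+\sqrt{Q_\varphi(x')}.$$

**Proposition 5.** There is $c\in(0,1/4]$ such that, for large $T$, good $\hat\lambda$ and bounded $\varphi$,
$$\operatorname{Var}_\mu\varphi\le T^{1/2-c}\,\mathcal E(\varphi)+T^{-12}\|\varphi\|_\infty^2.$$

**Theorem 6.** For almost every data stream and large $T$, Algorithm 1 accepts with probability $T^{-o(1)}$. The law $\nu_T$ of its output, given acceptance, satisfies $\|\nu_T-\pi_T\|_{TV}\le T^{-4}$.

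## 5. Distributed Sampling

The results of this section are proved in Appendix C.

### 5.1 Local implementation

The network holds a vector $x$ by letting each agent hold $x_i$. No agent sees the whole vector.

**Proposition 7.** Algorithm 1 has a local implementation. Its duration is a deterministic function of $T$ lying between $\sqrt T$ and $O(dD\sqrt T)$ rounds.

A sample is therefore $t^{1/2+o(1)}$ rounds old when it becomes available. Proposition 3(c) bounds the resulting error only by $t^{-1/4+o(1)}$. We cube this error by keeping three samples and letting the newest data choose among them.

**Algorithm 2.** Two processes run in parallel.

*Sampling.* Time is divided into consecutive epochs, the first starting at time $2$. An epoch starting at time $T$ freezes the functions $L_{i,T}$. It repeats Algorithm 1 until three points $Y_1,Y_2,Y_3$ have been accepted.

*Selection.* At each time $\tau$ divisible by $2D$, take the three points of the last completed epoch, and let $T$ be its starting time.

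1. Sum $W_j=\sum_i(L_{i,\tau}-L_{i,T})((Y_j)_i)$ toward the root, for $j=1,2,3$.
2. The root sets $j=1$. For $j'=2,3$ in turn, it replaces $j$ by $j'$ with probability $\min\{1,e^{W_{j'}-W_j}\}$. It then broadcasts $j$.
3. During $[\tau+2D,\tau+4D)$, agent $i$ outputs its block of $Y_j$.

Before the first selection, the agents output the center of $X$.

### 5.2 Almost sure tracking of the posterior

**Theorem 8.** Under Assumptions 1–4, Algorithm 2 is local, and its outputs are the blocks of one point $\hat x_t$. For almost every data stream and all large $t$,
$$\big\|\operatorname{Law}(\hat x_t\mid\text{data})-\pi_t\big\|_{TV}\le C\,\frac{(\log t)^{3/2}}{\sqrt t}.$$
The same bound therefore holds for every marginal. Moreover, almost surely $K(\hat x_t)\le Ct^{-1}\log t$ for all large $t$.

The last assertion gives a rate for the divergence that is minimized in [1]. The factor $t^{-1/2}$ in the first assertion is forced by the time that information takes to cross the network.

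**Proposition 9.** There is a three-agent model satisfying Assumptions 1–4 in which every algorithm with one-hop communication, whatever its storage and message sizes, satisfies
$$\limsup_{t\to\infty}\sqrt t\,\big\|\operatorname{Law}(\hat x_{1,t}\mid\text{data})-\pi_{1,t}\big\|_{TV}\ge\tfrac14\quad\text{almost surely.}$$

## 6. Distributed Marginal Density Estimation

An agent can turn its samples into an explicit belief with no further communication. Suppose $n_t$ epochs are complete at time $t$. Agent $i$ keeps its block of $Y_1$ from each of the last $N_t=\lceil\sqrt{n_t}\,\rceil$ epochs. Let $\hat\pi_{i,t}$ be their empirical measure. This requires additional storage for $O(t^{1/4})$ points in the agent's own variables.

The marginal $\pi_{i,t}$ may lie in a thin curved layer whose shape is determined by other agents' models. We therefore use histograms with curved cells.

**Definition.** A family of integer polynomials has *size at most $m$* if it has at most $m$ members, of degree at most $m$, with coefficients bounded by $2^m$ in absolute value. Adjoin the polynomials $x(l)$ and $1-x(l)$ to the family. Its *cells* are the connected components of the subsets of the unit cube on which all these polynomials have prescribed signs. Let $\mathcal H_{i,m}$ be the set of densities on $[0,1]^{S_i}$ that are proportional to a $\{0,\dots,2^m\}$-valued function constant on the cells of such a family.

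**Lemma 10.** Suppose the $p_{i,0}$ are Lipschitz. Almost surely, for large $t$ and every $\eta\in[1/t,1/2]$ with $1/\eta$ an integer, $\pi_{i,t}$ is within $C\eta$ in total variation of $\mathcal H_{i,m}$ for some $m\le(\eta^{-1}\log t)^C$.

Take $m=\lfloor N_t^{1/(4d_i+2)}\rfloor$, and let $\mathcal Y$ consist of the sets $\{p'>p''\}$ with $p',p''\in\mathcal H_{i,m}$. The belief of agent $i$ is Yatracos's minimum distance estimate [27, Ch. 6]:
$$p_{i,t}\in\operatorname*{arg\,min}_{p\in\mathcal H_{i,m}}\ \max_{A\in\mathcal Y}|p(A)-\hat\pi_{i,t}(A)|.$$

**Theorem 11.** Under Assumptions 1–4, the following hold for every agent $i$.

(a) Let $\mathcal A$ be a countable class of Borel sets of finite VC dimension, such as rational boxes or ellipsoids. Almost surely,
$$\sup_{A\in\mathcal A}|\hat\pi_{i,t}(A)-\pi_{i,t}(A)|\le t^{-1/8+o(1)}.$$

(b) If the $p_{i,0}$ are Lipschitz, there is $c>0$ such that, almost surely, $\|p_{i,t}-\pi_{i,t}\|_{TV}\le t^{-c}$ for all large $t$.

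The proofs are in Appendix D. We do not claim that these two rates are optimal, and the estimate in (b) is computed by exhaustive search.

## 7. Applications

### Distributed Range-Only Localization: An Example

Let $x$ list the sensor positions, and let $S_i$ contain the positions of sensor $i$ and its neighbors. On a connected graph, Assumption 2 holds because the agents sharing a position are joined by a star. Suppose agent $i$ measures squared distances to its neighbors in Gaussian noise of known covariance. Then $M_i(z)\lesssim1+|z|$, so Assumption 3 holds.

The running mean of the measurements determines $L_{i,t}$ up to an irrelevant constant. At bounded degree, each agent therefore stores and sends a number of reals that is independent of $n$ and $t$. The theorems require neither anchors nor rigidity. They apply under reflection ambiguities, continuous flexes and collinear configurations, and competing configurations receive their posterior probabilities.

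### Distributed Mapping: An Example

Suppose agent $i$ observes a location $y$, drawn from a known distribution on a compact set, and an occupancy label with log-odds $\Psi_i(y,x_i)$. If $\Psi_i$ is jointly analytic, then $M_i$ is bounded for a small enough $U_i$. This covers the kernel model of [1] with weights in a box. It also covers overparameterized $\tanh$ networks that share some of their weights.

## 8. Conclusion

For well-specified analytic models, cycles do not prevent agents confined to their own variables from tracking the centralized posterior. Up to a logarithm, the worst-case error has the order caused by communication delay alone. The guarantees are asymptotic for a fixed network. The time at which they take effect is not explicit and may grow very quickly with $d$. Misspecification, finite smoothness and finite-precision arithmetic are not treated here.

## Appendix A. Analysis of the Posterior

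We use Hironaka's theorem in the following form [18, Thm. 2.3]. Let $F\not\equiv0$ be real analytic near a point of $\mathbb R^d$. There is a proper analytic map $g$ from a $d$-dimensional analytic manifold to a neighborhood of that point, which is an isomorphism over $\{F\ne0\}$. Each point of the manifold has centered coordinates in which $F\circ g$ and $\det g'$ are monomials times *units*, that is, nonvanishing analytic functions.

**Proof of Lemma 1.** We have $|r_i|\le1+e^{M_i/2}\in L^2$ on $U_i$. By Cauchy's estimates, $r$ is a Hilbert-valued holomorphic map near $X$. Hence $R$ is analytic and nonnegative on a real neighborhood of $X$. It does not vanish identically, since $K\not\equiv0$.

Apply Hironaka's theorem to $F=R\prod_lx(l)(1-x(l))$ at each point of $X$. By unique factorization of convergent power series, each factor of $F$ becomes a monomial times a unit. The exponents for $R$ are even because $R\ge0$. Rescale the coordinates so that $g$ and the units extend holomorphically near $\mathbb D$, the units have no zeros there, and $g(\mathbb D)_i\subset U_i$ for all $i$. By compactness and properness, the images of finitely many cubes $(-1,1)^d$ cover $X$.

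Each factor of $F$ has a constant nonzero sign on each open orthant, and $g$ is injective there. Keep the orthants that map into $(0,1)^d$ and reflect them to the positive orthant. Their images cover $X$ up to a null set, so the images of their closures cover $X$. Change of variables gives (a), and (b) is immediate.

By (b), $\|r(g(u))\|\lesssim u^k$ on $[0,1]^d$. Thus the $u_j$-derivatives of $r\circ g$ of order less than $k_j$ vanish on the face $u_j=0$. It follows that $r\circ g=u^k\tilde r$ with $\tilde r$ holomorphic. Then
$$J\zeta_j=u_j\partial_j(r\circ g)=u^k(k_j\tilde r+u_j\partial_j\tilde r),$$
which is the second bound in (d). The same computation for $x(l)$ and $1-x(l)$ gives the third bound. The first holds because $g'$ is bounded.

Divisibility by $u^k$ means that countably many Taylor coefficients vanish in $L^2$. So $e^{-f_i(z,g(u)_i)/2}-1$ is divisible by $u^k$ for almost every $z$. If $k\ne0$, the real number $f_i(z,g(0)_i)$ is then zero. Near $w=0$, the function $e^{-w/2}-1$ is $w$ times a unit, so $f_i\circ g$ is also divisible by $u^k$. The maximum principle on the torus $|u_j|=3$ gives $|a_i|\le M_i$. This proves (c).

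Finally, $f_i=-2\log(1+r_i)\ge-2r_i$ and $\mathbb E(1+r_i)^2=1$, so $\mathbb Ef_i\ge\mathbb Er_i^2$. By (b) and (c),
$$\mathbb Ef_i=\mathbb E(f_i+e^{-f_i}-1)\le\tfrac12\mathbb E f_i^2e^{M_i}\lesssim R.\qquad\blacksquare$$

**Proof of Lemma 2.** The definition of $\lambda$ gives $\partial_j\log\omega_\theta\le-(h_j+1)+2\lambda k_j\le0$. In particular, $\omega_\theta\le\omega_\theta(0)\le1$. Also $\omega_\theta(s)\le\theta^{-\lambda}e^{-\sum_js_j}$, so
$$\int_{s\notin[0,\sigma]^d}\omega_\theta\le d\,\theta^{-\lambda}e^{-\sigma}.\tag{3}$$
Taking $\sigma=\lambda\log(1/\theta)$ proves the integral bound. The upper volume bound follows by Markov's inequality. For the lower bound, take a chart and an index $j$ attaining $\lambda$. On $\{u_j\le c\,\theta^{1/(2k_j)}\}$ we have $R\circ g\le\theta$, and this set has $u^h\,du$-measure $\asymp\theta^\lambda$. ∎

**Proof of Proposition 3.** Put $H_{i,t}=\sum_{\tau\le t}f_i(z_{i,\tau},\cdot)$ and $H_t=\sum_iH_{i,t}$. In a chart,
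$$H_t-tK=u^k\Sigma_t(u),\qquad\Sigma_t(u)=\sum_{\tau\le t}\sum_i\big(a_i(z_{i,\tau},u)-\mathbb Ea_i(z_{i,\tau},u)\big).$$
Let $A_t$ be the average of $|\Sigma_t|$ over the torus $|u_j|=2$. It is a submartingale, and Cauchy's formula gives $\sup_{[0,1]^d}|\Sigma_t|\le2^dA_t$.

The summands are centered and have an exponential moment uniformly in $u$. Apply Jensen's inequality, then treat the real and imaginary parts with both signs. For $0\le\beta\le c$ this gives
$$\mathbb Ee^{\beta A_t}\le\sup_u\mathbb Ee^{\beta|\Sigma_t(u)|}\le4e^{C\beta^2t}.$$
By Doob's inequality,
$$\mathbb P\Big(\max_{\tau\le t}A_\tau\ge y\Big)\le4\exp\big(-c\min\{y^2/t,\,y\}\big).$$
Use this along $t=2^j$ with $y=C\sqrt{t\ell_t}$. Use it also for each block of observations $(T,\tau]$, with $y=C\sqrt{\tau-T}\log\tau$. By Borel–Cantelli and Lemma 1(b), almost surely, for large $t$ and $\tau$ and all $T<\tau$,
$$|H_t-tK|\le C\sqrt{tR\,\ell_t},\qquad|H_\tau-H_T-(\tau-T)K|\le C\sqrt{(\tau-T)R}\,\log\tau\tag{4}$$
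everywhere on $X$.

(a) The first bound in (4) and $R\le K\lesssim R$ give $\tfrac12tR-C\ell_t\le H_t\le C(tR+\ell_t)$. Applying the same argument to agent $i$'s model alone gives $\min H_{i,t}\ge-C\ell_t$. (If that model is uninformative, then $H_{i,t}=0$.) Also $\min H_{i,t}\le H_{i,t}(x_i^\star)=0$. Since $E_t=H_t-\sum_i\min H_{i,t}$, the bounds on $E_t$ follow. By Lemma 2,
$$Z_t\ge c\,e^{-C\ell_t}\operatorname{vol}\{R\le1/t\}\ge t^{-\lambda-1}.$$

(b) Outside $\Gamma_t$, part (a) gives $e^{-E_\tau}\le e^{C\ell_t}t^{-\lambda-4}$. Divide by $Z_\tau\ge t^{-\lambda-1}$.

(c) On $\Gamma_t$, the second bound in (4) gives $|H_\tau-H_T|\le\delta/2$. The ratio bound follows after normalization, and (b) then gives the total variation bound. ∎

## Appendix B. Mixing Analysis for Algorithm 1

By Proposition 3(a) and $E_T\ge0$, the functions $\hat\varepsilon$ and $\varepsilon$ agree within a factor $C\ell_T$. With (1), this yields
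$$(C\ell_T)^{-1}|v|_x^2\le v^\top G(x)v\le C\ell_T|v|_x^2.\tag{5}$$
We have $1/T\le\varepsilon\lesssim1$, and $1\lesssim\int\varepsilon^{-\lambda}\lesssim\log^dT$ by Lemma 2. Hence, for good $\hat\lambda$,
$$\varepsilon^{-\lambda}\preceq\mu\preceq\varepsilon^{-\lambda}.\tag{6}$$

**Proof of Lemma 4.** Let $\phi_x$ be the density of $\mathcal N(0,G(x)^{-1})$. With $v=y-x$, accepted local moves have a density $p(x,y)$ given by
$$\mu(x)p(x,y)=\int\min\{\mu(x)\phi_x(v)\phi_y(w),\ \mu(y)\phi_y(v)\phi_x(w)\}\,dw.\tag{7}$$
This is symmetric in $x$ and $y$. The uniform move is an ordinary Metropolis move. So $P$ is reversible, and holding with probability $1/2$ makes its spectrum nonnegative.

*Stability of the norm.* Let $|v|_x\le\rho$ for a small constant $\rho$, and put $y=x+v$. Since $|v(l)|\le\rho\,b_l(x)$, we have $y\in(0,1)^d$ and $b_l(y)\asymp b_l(x)$. By Taylor's formula,
$$\|r(y)-r(x)\|\le\|J(x)v\|+C|v|^2\le(\rho+C\rho^2)\sqrt{\varepsilon(x)}.$$
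As $\sqrt\varepsilon$ is the norm of the pair $(r,T^{-1/2})$, this gives $\varepsilon(y)\asymp\varepsilon(x)$. For every $w$,
$$\|(J(y)-J(x))w\|\le C|v||w|\lesssim\varepsilon(x)^{1/4}|w|.$$
After division by $\sqrt{\varepsilon(x)}$, the right side is controlled by the middle term of either $|w|_x$ or $|w|_y$. Therefore $|\cdot|_x$ and $|\cdot|_y$ agree within a constant factor $C_0\ge1$.

*Overlap.* Let $B_x=\{v:|v|_x\le\rho\}$ and $y\in x+B_x$. By (5) and stability, both $\phi_x$ and $\phi_y$ are at least
$$c\,\ell_T^{-d/2}e^{-C\ell_T}/\operatorname{vol}B_x\succeq1/\operatorname{vol}B_x$$
on $B_x$. Also $\mu(y)\succeq\mu(x)$ by (6). Restricting (7) to $w\in B_x$ gives $p(x,y)\succeq1/\operatorname{vol}B_x$.

Set $\rho_1=\rho/(2C_0)$ and $\rho_0=\rho_1/C_0$. While the curve $\gamma$ stays in $x+B_x$, its displacement in $|\cdot|_x$ is at most $C_0\rho_0=\rho_1<\rho$. It therefore never leaves, and $|x'-x|_x\le\rho_1$. The ellipsoid $B=\{y:|y-x|_x\le\rho_1\}$ lies in both $x+B_x$ and $x'+B_{x'}$, and all three have comparable volumes. So $P(x,\cdot)$ and $P(x',\cdot)$ both dominate $T^{-o(1)}$ times the uniform law on $B$. The triangle inequality in $L^2$ of that law proves the claim. ∎

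**Proof of Proposition 5.** Let $\kappa\ge2$ bound $\sum_jk_j$ over all charts. Put $\bar\sigma=(\lambda+13)\log T$, $\omega=\omega_{1/T}$ and $\bar\varphi=\int_X\varphi\,dx$. Fix a chart. For $s\in[0,\bar\sigma]^d$ and $\sigma\in[0,\bar\sigma]$, define
$$\Phi_\sigma(s)_j=\min(s_j,\sigma)+\frac{(s_j-\sigma)_+}{\bar\sigma},\qquad\gamma_s(\sigma)=g\big(e^{-\Phi_\sigma(s)}\big),$$
where the exponential is taken coordinatewise. Note that $\gamma_s(\bar\sigma)=g(e^{-s})$.

*Length.* Except at finitely many $\sigma$,
$$\gamma_s'(\sigma)=-(1-1/\bar\sigma)\sum_{j:\,s_j>\sigma}\zeta_j.$$
Each index in this sum has $u_j\le e^{-\sigma}$. All coordinates of $\Phi_\sigma(s)$ are at most $\sigma+1$, so $\varepsilon\gtrsim e^{-2\kappa\sigma}$ at $\gamma_s(\sigma)$. By Lemma 1(d) and $\varepsilon\ge1/T$,
$$|\gamma_s'|_{\gamma_s}\lesssim1+e^{-\sigma}\varepsilon^{-1/4}\lesssim1+\varepsilon^{\frac1{2\kappa}-\frac14}\lesssim T^{\frac14-\frac1{2\kappa}}.$$
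Hence there is a partition $0=\sigma_0<\dots<\sigma_{N_1}=\bar\sigma$, independent of $s$, such that each piece of $\gamma_s$ has length at most $\rho_0$ and $N_1\preceq T^{1/4-1/(2\kappa)}$.

*Endpoint.* At $x=\gamma_s(0)$ all $u_j$ are at least $1/e$, so $\varepsilon(x)\gtrsim1$. By (6), the uniform move gives $P(x,dy)\succeq dy$. Thus $(\varphi(x)-\bar\varphi)^2\preceq Q_\varphi(x)$. Lemma 4 and the Cauchy–Schwarz inequality now give
$$\big(\varphi(g(e^{-s}))-\bar\varphi\big)^2\preceq N_1\sum_{a=0}^{N_1}Q_\varphi(\gamma_s(\sigma_a)).\tag{8}$$

*Congestion.* The map $\Phi_\sigma$ is injective, has Jacobian at least $\bar\sigma^{-d}$, and increases no coordinate. Lemma 2 gives $\omega(s)\le\omega(\Phi_\sigma(s))$. By change of variables, Lemma 1(a) and (6),
$$\int_{[0,\bar\sigma]^d}Q_\varphi(\gamma_s(\sigma))\,\omega(s)\,ds\le\bar\sigma^d\int Q_\varphi(g(e^{-s}))\,\omega(s)\,ds\preceq\mathcal E(\varphi).$$

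Integrate (8) against $\omega$ and sum over the charts. By (3), the region outside $[0,\bar\sigma]^d$ has $\omega$-mass at most $dT^{-13}$. Therefore
$$\operatorname{Var}_\mu\varphi\le\int(\varphi-\bar\varphi)^2d\mu\preceq T^{1/2-1/\kappa}\mathcal E(\varphi)+T^{-13}\|\varphi\|_\infty^2.$$
The claim follows with $c=1/(2\kappa)$. ∎

**Proof of Theorem 6.** *Step 1.* Let $\theta=e^{-\sqrt{\log T}}$. By Proposition 3(a),
$$\{R\le c\theta\}\subset\{\hat\varepsilon\le\theta\}\subset\{R\le3\theta\}.$$
By Lemma 2, the middle set has volume $V=\theta^\lambda e^{O(\ell_T)}$, so $NV\ge T^{1/4}$. By Chernoff's bound, with probability at least $1-T^{-5}$ the ratio $(N_0+1)/(N+1)$ is within a factor $4$ of $V$. In that case $\hat\lambda=\lambda+O(\ell_T/\sqrt{\log T})$, which is good.

*Step 2.* Fix a good $\hat\lambda$. The uniform law has $\mu$-density $\varphi_0=1/\mu$, and $\varphi_0\le T$ by (6). After $j$ steps the density is $\varphi_j=P^j\varphi_0\le T$. Since $0\le P\le1$ as an operator,
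$$\operatorname{Var}_\mu\varphi_{j+1}\le\operatorname{Var}_\mu\varphi_j-\mathcal E(\varphi_j).$$
With $\Lambda=T^{1/2-c}$, Proposition 5 gives
$$\operatorname{Var}_\mu\varphi_{j+1}\le(1-1/\Lambda)\operatorname{Var}_\mu\varphi_j+T^{-10}/\Lambda.$$
Hence $\operatorname{Var}_\mu\varphi_N\le T^2e^{-T^c}+T^{-10}$. The law of the final point is thus within $T^{-5}$ of $\mu$ in total variation.

*Step 3.* By construction, $\alpha\mu$ is proportional to $\pi_T$. On $\{R\le1/T\}$ we have $E_T\le C\ell_T$, so $\alpha\succeq1$ there. This set has $\mu$-mass $\succeq1$ by Lemma 2 and (6). Hence $\int\alpha\,d\mu\succeq1$. Averaging over $\hat\lambda$, we find $\bar\alpha\succeq1$ such that, for all Borel sets $A$,
$$\big|\mathbb P(\text{accept, output}\in A)-\bar\alpha\,\pi_T(A)\big|\le2T^{-5}.$$
Taking $A=X$ gives the acceptance probability, and dividing by it gives the bound on $\nu_T$. ∎

## Appendix C. Analysis of the Distributed Algorithm

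**Proof of Proposition 7.** Two operations take at most $2D$ rounds each.

- Scalars can be summed and broadcast along the main tree.
- For all coordinates $l$ in parallel, numbers held by the agents with $l\in S_i$ can be summed and broadcast along the tree of $l$. The edge $(i,j)$ then carries at most one number for each $l\in S_i\cap S_j$.

The root of the tree of $l$ draws the $l$-th coordinate of each uniform point. It also contributes the $l$-th term of each inner product.

The value $\hat\varepsilon(x)$ requires one scalar sum, after which agent $i$ knows $G_i(x)$. The product $G(x)v=\sum_iG_i(x)v$ requires one coordinatewise sum. Conjugate gradients therefore solves a system with matrix $G(x)$ in at most $d$ iterations, using $O(dD)$ rounds and $O(1)$ vectors.

Gaussian proposals are drawn as in [25]. Agent $i$ draws $\xi^{(i)}\sim\mathcal N(0,G_i(x))$, which is supported on $S_i$, and the network solves $G(x)v=\sum_i\xi^{(i)}$. The solution has law $\mathcal N(0,G(x)^{-1})$.

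Membership in $(0,1)^d$ and all acceptance probabilities are determined by $O(1)$ scalar sums. The main root makes the random decisions and broadcasts them. Each step thus takes $O(dD)$ rounds, and idling makes its duration deterministic. ∎

We record two facts about the epochs. Fix data for which Proposition 3, and hence Theorem 6, holds.

**(F1)** *Given all accept and reject outcomes of the trials, the accepted points are independent, and those of an epoch starting at $T$ have law $\nu_T$.* This holds because each trial uses fresh randomness, and its freezing time depends only on the outcomes of earlier trials.

**(F2)** *Fix $\beta>0$. For large $t$, with probability at least $1-t^{-2}$, every epoch starting by time $t$ lasts at most $t^{1/2+\beta}$ rounds.* Every trial has a positive acceptance probability. By Theorem 6, these probabilities are therefore at least $t^{-\beta/4}$ for all $T\le t$, once $t$ is large. A longer epoch would contain at least $t^{\beta/2}$ consecutive rejections before one of its three acceptances. There are at most $t$ epochs, so this has probability at most $3t\exp(-t^{\beta/4})$.

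**Proof of Theorem 8.** Agent $i$ stores $L_{i,t}$ and one frozen copy. When an epoch ends, it keeps its three blocks and their frozen log-likelihood values. Selection adds $O(1)$ scalars to each message and one further stored triple. By Proposition 7, the algorithm is local.

Condition on trial outcomes for which the event in (F2) holds with $\beta=1/10$. The output at time $t$ comes from a selection at a time $\tau\in[t-4D,t]$. That selection uses an epoch with $0\le\tau-T\le2t^{3/5}$. Put
$$\pi'=\pi_T(\cdot\mid\Gamma_t),\qquad\pi''=\pi_\tau(\cdot\mid\Gamma_t).$$
By (F1), Theorem 6 and Proposition 3(b), we may replace $Y_1,Y_2,Y_3$ by independent draws from $\pi'$ at a cost $O(t^{-2})$ in total variation.

Let $\chi=d\pi''/d\pi'$. By Proposition 3(c), $\chi\le e^\delta$ with $\delta\lesssim t^{-1/5}(\log t)^{3/2}$. Since $e^{W_{j'}-W_j}=\chi(Y_{j'})/\chi(Y_j)$, selection performs two steps of the independence Metropolis chain with proposal $\pi'$ and target $\pi''$, started from $\pi'$. As in [26], its kernel dominates
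$$\min\Big\{1,\frac{\chi(y)}{\chi(x)}\Big\}\pi'(dy)=\min\Big\{\frac1{\chi(y)},\frac1{\chi(x)}\Big\}\pi''(dy)\ge e^{-\delta}\pi''(dy).$$
Each step therefore multiplies the distance to $\pi''$ by at most $1-e^{-\delta}\le\delta$. The initial distance is also at most $\delta$. So the output law is within $\delta^3+O(t^{-2})=o(t^{-1/2})$ of $\pi_\tau$.

Since $t-\tau\le4D$, Proposition 3(c) gives $\|\pi_\tau-\pi_t\|_{TV}\lesssim(\log t)^{3/2}\sqrt{D/t}$. Averaging over the trial outcomes proves the first assertion.

The same replacement shows that $\mathbb P(\hat x_t\notin\Gamma_t\mid\text{data})=O(t^{-2})$. The second assertion follows from Borel–Cantelli and $K\lesssim R$. ∎

**Proof of Proposition 9.** Take the path $1$–$2$–$3$ with $d=1$, a uniform prior and $x^\star=1/2$. Agent $3$ observes $\mathcal N(x^\star,1)$ variables, and the other likelihoods do not depend on $x$. Then $\pi_t$ is $\mathcal N(\bar z_t,1/t)$ conditioned on $[0,1]$, where $\bar z_t$ is agent $3$'s sample mean.

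Condition on all observations through time $t$ except $z_{3,t}$. This determines the law of $\hat x_{1,t}$, because $z_{3,t}$ cannot reach agent $1$ in round $t$. Suppose $|\bar z_{t-1}-1/2|\le1/4$, which holds eventually almost surely.

Values of $z_{3,t}$ in $[1,2]$ and in $[-2,-1]$ give sample means at least $2/t$ apart. Truncation to $[0,1]$ has an exponentially small effect. For large $t$, the two posteriors are therefore at least $1/(2\sqrt t)$ apart in total variation. By the triangle inequality, the error is at least $1/(4\sqrt t)$ throughout one of the two intervals. Each interval has a fixed positive probability, so Lévy's conditional Borel–Cantelli lemma shows that this error occurs infinitely often. ∎

## Appendix D. Analysis of the Marginal Densities

We use two facts from real algebraic geometry, in a fixed number $d'$ of variables.

- A family of size $m$ has $O(m^{2d'})$ cells [28, Ch. 7].
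- (Collins's projection theorem [28, Thm. 5.16 and §11.1].) For a family of size $m\ge2$ in variables $(x',y)$, with $y$ scalar, there is a family of size $m^{O(1)}$ in $x'$ with the following property. Over each of its cells, the distinct real roots in $y$ of the members not vanishing identically are continuous functions $\xi_1<\xi_2<\cdots$. Every member has constant sign on each of their graphs and on each band between them.

**Proof of Lemma 10.** Let $A=\lambda+2$, $w=p_0e^{-E_t}$ and $\bar w=\max(w,t^{-A})$. Since $Z_t\ge t^{-\lambda-1}$, normalizing $\bar w$ gives a density within $1/t$ of $\pi_t$.

*Initial histogram.* By the strong law for the $M_i$, the function $E_t$ is holomorphic and $O(t)$ on a fixed complex neighborhood of $X$. Its Chebyshev truncation of degree $O(\log t)$ has error at most $\eta/3$. The Lipschitz function $\log p_0$ has a Bernstein approximation of degree $O(\eta^{-2})$ with the same error. A polynomial of degree $m$ that is $O(t)$ on $X$ has coefficients $O(C^mt)$. Rounding the coefficients gives a rational polynomial $F$ with $|F-\log w|\le\eta$, whose degree and bit length are $(\eta^{-1}\log t)^{O(1)}$.

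Take the family $F+j\eta$ for $0\le j\le\lceil A\eta^{-1}\log t\rceil+1$, and clear denominators. On each cell, $\bar w$ varies by a factor at most $e^{3\eta}$. Replace $\bar w$ by its infimum on each cell.

*Integrating out one variable.* Let $\psi(x',y)\in[t^{-A},1]$ be constant on the cells of a family of size $m$. Choose dyadic numbers $\delta_1<\dots<\delta_a$ such that
$$\delta_1\le\frac{\eta\,t^{-A}}{m^2+1},\qquad\delta_{j+1}\le(1+\eta)\delta_j,\qquad\delta_a\ge1.$$
Their number and bit lengths can be taken to be $O(\eta^{-1}\log(mt))$. Include $y$ and $1-y$ in the family. For each member $F$ and each $j$, adjoin $F(x',y-\delta_j)$ with denominators cleared. Apply the projection theorem, and fix a cell of the projected family.

Over this cell, the roots of the unshifted members cut $0<y<1$ into at most $m^2+1$ bands. Each band is connected and sign-invariant for the unshifted family, so $\psi$ is constant on it. Let $\xi<\xi'$ bound such a band. The continuous function $\xi+\delta_j$ is everywhere a root of a shifted member. By connectedness it is one of the root functions. Hence $\xi'-\xi-\delta_j$ has constant sign on the cell.

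The width of each band thus stays either in $(0,\delta_1]$ or in a single interval $(\delta_j,\delta_{j+1}]$. Put $\Psi=\int_0^1\psi\,dy\ge t^{-A}$. For $x',x''$ in the same cell,
$$\Psi(x')\le(1+\eta)\Psi(x'')+\eta\,t^{-A}\le(1+2\eta)\Psi(x'').$$
Replace $\Psi$ by its infimum on each cell. The result takes values in $[t^{-A},1]$ and is constant on the cells of a family of size $(m\eta^{-1}\log t)^{O(1)}$.

*Conclusion.* Repeat this step $d-d_i$ times. We obtain a cellwise constant function, for a family of size $m\le(\eta^{-1}\log t)^C$, that is within a factor $e^{O(\eta)}$ of the marginal of $\bar w$. We may assume $2^m\ge t^A/\eta$. Multiplying by $2^m$, rounding up and normalizing gives the required member of $\mathcal H_{i,m}$. ∎

**Proof of Theorem 11.** Fix the data and a small $\beta>0$. Condition on trial outcomes for which the event in (F2) holds. An epoch starting at $T$ lasts at least $\sqrt T$ rounds, so $t^{1/2-\beta}\lesssim n_t\lesssim\sqrt t$. Hence
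$$t^{1/4-\beta/2}\lesssim N_t\lesssim t^{1/4}.$$
The stored points come from epochs that started within $O(t^{3/4+\beta})$ of $t$. By (F1), Theorem 6 and Proposition 3(c), they are independent, and each has a law within $t^{-1/8+\beta}$ of $\pi_{i,t}$. Let $\bar\nu$ be the average of these laws.

(a) The Vapnik–Chervonenkis inequality [27, Chs. 3–4], whose symmetrization proof needs only independence, gives
$$\sup_{A\in\mathcal A}|\hat\pi_{i,t}(A)-\bar\nu(A)|=O\big(\sqrt{\log t/N_t}\big)$$
with probability at least $1-t^{-2}$. Apply Borel–Cantelli and let $\beta\to0$ along a sequence.

(b) Counting families, cells and values gives $\log|\mathcal H_{i,m}|\lesssim m^{2d_i+1}\le\sqrt{N_t}$. By Hoeffding's inequality and a union bound,
$$\max_{A\in\mathcal Y}|\hat\pi_{i,t}(A)-\bar\nu(A)|\lesssim N_t^{-1/4}$$
with probability at least $1-e^{-\sqrt{N_t}}$.

The distance between any two members of $\mathcal H_{i,m}$ is attained on a set of $\mathcal Y$. The definition of $p_{i,t}$ and the triangle inequality therefore give
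$$\|p_{i,t}-\pi_{i,t}\|_{TV}\le3\min_{p\in\mathcal H_{i,m}}\|p-\pi_{i,t}\|_{TV}+2\max_{A\in\mathcal Y}|\hat\pi_{i,t}(A)-\pi_{i,t}(A)|.$$
The second term is $O(N_t^{-1/4}+t^{-1/8+\beta})$. The classes $\mathcal H_{i,m}$ increase with $m$, and $m$ is at least a fixed power of $t$. So Lemma 10, with $\eta=1/\lceil t^{2c}\rceil$ and $c$ small, bounds the first term by $O(t^{-2c})$. All failure probabilities are summable in $t$, and Borel–Cantelli completes the proof. ∎
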